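# Rounding Correlation Clustering under Edge Sampling: The Optimal Ratio 3 from Linearly Many LP Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation Clustering (CC) with pseudometric weights can be approximated by rounding a solution $x$ of the triangle-inequality LP. Shihab, Akter and Sharma asked how many uniformly sampled coordinates of $x$ the rounding needs. Their bound is $\frac{10}{3}\mathrm{LP}(x)+O(\overline\Gamma_w)W$ from $\tilde\Theta(n^{3/2})$ samples, where $W$ is the total weight and $\overline\Gamma_w$ is an instance-dependent statistic that can be a constant.

We give a polynomial-time algorithm with expected cost at most $3\,\mathrm{LP}(x)+\varepsilon W$ on every pseudometric instance, from $O(n\varepsilon^{-2}\log^7(1/\varepsilon))$ sampled coordinates. It reads no signs and no weights. The ratio and the dependence on $n$ are optimal, even for algorithms that also see the signs and weights of the sampled pairs and are compared with the integral optimum. Our rounding also shows that the integrality gap of this LP under pseudometric weights, previously known to lie in $[3,10/3]$, is exactly $3$.

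## 1 Introduction

In Correlation Clustering [BBC04], each pair of $n$ objects has a sign and a weight. The task is to find a partition that contradicts as little weight as possible. When the weights form a pseudometric, the standard LP relaxation can be rounded within a constant factor [CG24]. The best known factor is $10/3$, which is also the limit of the triple-based analysis of LP-PIVOT [FLL25].

An LP solution has $\binom n2$ coordinates, called *marginals*. Shihab, Akter and Sharma [SAS26] studied rounding from a uniform sample of them. They estimate a missing marginal $x_{uv}$ through a *witness*, a vertex whose marginals to $u$ and $v$ are both sampled. Most pairs have no witness until about $n^{3/2}$ pairs are sampled. Even then, witnesses may leave $x_{uv}$ undetermined up to a constant, in which case the guarantee is vacuous. They left open whether $n^{3/2}$ can be lowered towards $n$, and whether general pseudometric instances can be handled. This leads to our question: *how many uniform samples does rounding need, and what ratio can it achieve with them?*

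We determine both. Allow additive error $o(W)$, and let $m$ be the number of samples. **No finite ratio is achievable for $m=O(n)$, and the best ratio is exactly $3$ whenever $m=\omega(n)$ and $m=o(n^2)$.**

### 1.1 Contributions

1. **Rounding with ratio 3 (Theorem 3.4).** Adding one shared coin to each pivot step lowers the ratio from $10/3$ to $3$, which matches the known lower bound on the integrality gap.

2. **Linearly many marginals suffice (Theorem 4.1, the main result).** Expected cost $3\,\mathrm{LP}(x)+\varepsilon W$ is achievable in polynomial time from $O(n\varepsilon^{-2}\log^7(1/\varepsilon))$ uniform samples, for every feasible $x$. With $n^{3/2}$ samples the additive error is $\tilde O(n^{-1/4})W$.

3. **The additive rate at a constant ratio (Theorems 4.2 and 5.2).** With a larger constant ratio, the additive error is $O(Wn\log n/m)$. This is optimal up to the logarithm.

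4. **Matching lower bounds (Theorems 5.1 and 5.2).** With $o(n^2)$ samples, ratio $3$ cannot be beaten, even when $x$ is optimal and the LP is exact. For general weights, $\Omega(n^2)$ samples are necessary, which answers another question of [SAS26].

| | Ratio | Additive error | Samples |
|---|---|---|---|
| [FLL25] | $10/3$ | $0$ | all |
| Theorem 3.4 | $3$ | $0$ | all |
| [SAS26] | $10/3$ | $O(\overline\Gamma_w)W$, possibly $\Omega(W)$ | $\Theta(n^{3/2}\sqrt{\log n})$ |
| Theorem 4.1 | $3$ | $\varepsilon W$ | $O(n\varepsilon^{-2}\log^7(1/\varepsilon))$ |

### 1.2 Related Work

LP-PIVOT and its triple-based analysis come from [ACN08, CMSY15]. The second paper proves ratio $3$ on complete multipartite graphs and an integrality gap of $3$ on complete bipartite graphs. For pseudometric weights, [FLL25] reduces the analysis to inequalities involving two sides of a triangle, and we use that reduction. Correlated decisions within a pivot step were used with stronger relaxations in [CLN22].

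Given the entire instance, Fan, Lee and Lee [FLL26] obtain a $(2+\varepsilon)$-approximation through the cluster LP, and remark that one can go below $2$. We do not improve that full-information ratio. Theorem 5.1 shows that it is unattainable from $o(n^2)$ uniform samples.

On unweighted instances, algorithms that choose their $m$ queries achieve $3\,\mathrm{OPT}+O(n^3/m)$, and the additive term is optimal [BCPV19, GKBT20]. These algorithms read whole rows of the input, which a uniform sample does not supply. We borrow from them the idea of stopping the pivot process early. Weight-proportional sampling in metrics is studied in [EM18].

Several other tools are borrowed. Grothendieck's inequality is used for cut norms in [AN06] and for sparse random matrices in [GV16]. Fitting a dense object to a sparse one by convex programming is the de-sparsification idea of [AKP25]. Bounding metric weights by weighted degrees goes back to [FK01], and vertex-by-vertex error control also appears in [FLL26]. Theorem 4.2 is in the spirit of the sparse–dense decomposition of [AW22].

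## 2 Preliminaries

An instance consists of a set $V$ of $n$ vertices, a partition $\binom V2=E^+\uplus E^-$, and weights $w_{uv}\ge0$ with sum $W$. The cost $\mathrm{obj}(\mathcal C)$ of a partition $\mathcal C$ is the weight of the separated positive pairs plus the weight of the unseparated negative pairs. Its minimum is $\mathrm{OPT}$. Unless stated otherwise, $w$ is a *pseudometric*: $w_{uu}=0$ and $w_{uv}\le w_{uz}+w_{zv}$.

A *feasible LP solution* is a pseudometric $x$ on $V$ with values in $[0,1]$. Its value is
$$\mathrm{LP}(x)=\sum_{uv\in E^+}w_{uv}x_{uv}+\sum_{uv\in E^-}w_{uv}(1-x_{uv}),$$
and the minimum value $\mathrm{LP}^*$ is at most $\mathrm{OPT}$.

**Definition 2.1 (Sampling model).** The instance and a feasible $x$ are fixed. A set $S$ contains each pair independently with probability $p$, so its expected size is $m=p\binom n2$. A *sampling algorithm* receives $V$, $p$, $S$, and the marginal, sign and weight of each pair in $S$.

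Our algorithms use only the marginals. Samples of fixed size and Bernoulli samples simulate each other by subsampling, with a factor $2$ in size and failure probability $e^{-\Omega(m)}$.

*Remark.* The model of [SAS26] also makes all signs and weights public. Our upper bounds hold there too. No sample lower bound can hold there, since an algorithm could solve the instance afresh. The rounding functions of [FLL25] ignore signs, so the algorithm of [SAS26] run with them already fits Definition 2.1.

## 3 LP-PIVOT with a Shared Coin

We first round with access to all of $x$. It is convenient to use scaled lengths $A=3x_{uv}\in[0,3]$.

**Definition 3.1 (Shared-Coin-Pivot).** Define two functions as follows.

| $A$ | $[0,1]$ | $(1,\frac43)$ | $[\frac43,\frac53)$ | $[\frac53,2)$ | $[2,3]$ |
|---|---|---|---|---|---|
| $g_1(A)$ | $1$ | $2-A$ | $1/3$ | $0$ | $0$ |
| $g_2(A)$ | $1$ | $0$ | $1/3$ | $2(2-A)$ | $0$ |

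While vertices remain, choose a remaining vertex $z$ and a coin $j\in\{1,2\}$ uniformly. Put each remaining $u$ in a new cluster independently with probability $g_j(3x_{uz})$, and remove this cluster.

The coin prevents vertices in the second and fourth ranges from joining the same cluster. Two such vertices can be at LP distance $1$, where a negative pair has no LP cost to pay for an error.

**Definition 3.2 (Margins).** The *margin* of a pair of scaled length $A$ is
$$a(A)=\min\{A-1,\,3-A\}\ \text{ if it is separated},\qquad t(A)=\min\{A,\,2-A\}\ \text{ otherwise}.$$

The margin is three times the unit LP cost minus the unit clustering cost, under the less favorable sign. Hence, for every $\mathcal C$,
$$3\,\mathrm{LP}(x)-\mathrm{obj}(\mathcal C)\ \ge\ \sum_{\{u,v\}}w_{uv}\cdot\mathrm{margin}(uv).\tag{1}$$

Put $q=\frac12(g_1+g_2)$, $K(B,C)=\frac12\sum_jg_j(B)g_j(C)$ and $h=t-2a$. Then $|a|\le1$ and $|h|\le2$, and $a(A)<0$ only when $A<1$. We collect the margin of a pair when its first endpoint is removed. If the pair has length $A$ and its endpoints are at lengths $B,C$ from the pivot, the step collects in expectation
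$$s(A;B,C)=a(A)\,\big(q(B)+q(C)\big)+h(A)\,K(B,C).$$

**Lemma 3.3 (Two-side inequality).** If $A,B,C\in[0,3]$ satisfy the triangle inequalities, then $s(A;B,C)+s(B;A,C)\ge0$.

**Theorem 3.4 (Ratio 3).** For pseudometric weights and every feasible $x$, Shared-Coin-Pivot satisfies $\mathbb E[\mathrm{obj}(\mathcal C)]\le3\,\mathrm{LP}(x)$. The integrality gap of the LP over pseudometric instances is exactly $3$.

This already strengthens the witness-based guarantee. Following [SAS26], let $\Gamma(u,v)$ be the least width of an interval $\big[\,|x_{uz}-x_{vz}|,\ \min\{1,x_{uz}+x_{vz}\}\big]$ with $uz,vz\in S$, or $1$ if there is no such $z$. Let $\overline\Gamma_w=W^{-1}\sum_{\{u,v\}}w_{uv}\Gamma(u,v)$.

**Corollary 3.5.** From the marginals on any set $S$, one can compute in polynomial time a clustering of expected cost at most $3\,\mathrm{LP}(x)+3\overline\Gamma_wW$.

The proofs are in Appendix B. On the instances of Theorem 5.1, $\overline\Gamma_w\ge2/3$ for every $S$. An unconditional guarantee therefore needs a different method.

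## 4 LP-PIVOT from Linearly Many Marginals

**Theorem 4.1 (Main theorem).** Let $D=pn\ge2$. There is a polynomial-time sampling algorithm that reads only marginals and, for all pseudometric weights, all signs and every feasible $x$, achieves
$$\mathbb E[\mathrm{obj}(\mathcal C)]\ \le\ 3\,\mathrm{LP}(x)+O\!\left(\frac{\log^{7/2}D}{\sqrt D}\right)W.$$
In particular, for $\varepsilon\in(0,\frac12]$ and optimal $x$, it achieves $3\,\mathrm{OPT}+\varepsilon W$ from $m=O(n\varepsilon^{-2}\log^7(1/\varepsilon))$ samples.

### 4.1 Surrogate Pivots

The algorithm does not estimate individual marginals. It builds a random cluster that collects almost as much margin as a true pivot step.

Let $Z=V\times\{1,2\}$. For $\varphi,\psi\in\mathbb R^Z$ write
$$\langle\varphi,\psi\rangle=\frac1{2n}\sum_{c\in Z}\varphi(c)\psi(c),\qquad\mu(\varphi)=\langle\varphi,\mathbf 1\rangle.$$
Let $R$ be the set of remaining vertices. Let $P\in[0,1]^{V\times Z}$ have rows $P_u$, with $P_u=0$ for $u\notin R$. A *$P$-step* chooses a uniform column $c$ and puts each $u$ in a new cluster independently with probability $P_{uc}$. With $a_{uv}=a(3x_{uv})$ and $h_{uv}=h(3x_{uv})$, its expected weighted margin is
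$$\Phi_R(P)=\frac12\sum_{u,v\in R}w_{uv}\Big(a_{uv}\big(\mu(P_u)+\mu(P_v)\big)+h_{uv}\langle P_u,P_v\rangle\Big).\tag{2}$$
The true pivot step corresponds to the matrix $F=F^R$ with
$$F_{u,(z,j)}=g_j(3x_{uz})\,\mathbf 1[u,z\in R].$$

### 4.2 The Algorithm

Let $T$ be the largest integer with $288T^2(1+2H_T)\le D$, where $H_T$ is the harmonic number. Thus $T=\Theta(\sqrt{D/\log D})$. For bounded $D$ the theorem is trivial, because every clustering costs at most $W$. We may therefore assume that $T$ is large. Set
$$d=144T^2,\qquad\lambda=\lceil6\ln d\rceil,\qquad\delta_k=\frac\lambda k,\qquad\sigma=\frac{\lambda}{4T}.$$

For $M\in\mathbb R^{V\times Z}$ define
$$\mathcal B_k=\{\varphi\in[-1,1]^Z:\langle\varphi,\varphi\rangle\le\delta_k\},\qquad\|M\|_k=\max_{\varphi\in\mathcal B_k}\frac1n\sum_{v\in V}|\langle M_v,\varphi\rangle|.$$
This norm has a semidefinite relaxation $\mathrm{SDP}_k$ with $\|M\|_k\le\mathrm{SDP}_k(M)\le2\|M\|_k$ (Lemma A.2).

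For every ordered pair $(u,v)\in V^2$, generate independent Bernoulli variables: $\xi_{uv}$ of mean $d/n$, and $\zeta^k_{uv},\eta^k_{uv}$ of mean $d/(kn)$ for each $k<T$. By Lemma A.3 and the choice of $T$, this can be done so that $x_{uv}$ is known whenever one of them equals $1$.

**Algorithm 1 (Surrogate-LP-Pivot).** Start with $R=V$. For $k=1,\dots,T-1$, with $F=F^R$, do the following.

1. *Random stop.* With probability $\pi=4\sigma/(1+4\sigma)$, leave the loop.

2. *Global fit.* Let $\tilde F_{u,(z,j)}=\frac nd\,\xi_{uz}F_{u,(z,j)}$. Among matrices in $[0,1]^{V\times Z}$ whose column averages are all at most $2\delta_k$, find $Q$ minimizing $\mathrm{SDP}_k(Q-\tilde F)$.

3. *Row tests.* For $u\in R$, let $\hat F_u(z,j)=\frac{kn}d\,\zeta^k_{uz}F_{u,(z,j)}$. Let $\hat y_u$ be the vector $\frac kd\sum_{v\in V}\eta^k_{uv}\frac{h_{uv}}2Q_v$, with each entry clipped to $[-2\delta_k,2\delta_k]$. Define
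$$\mathcal A_u=\Big\{\varphi\in[0,1]^Z:\ \mu(\varphi)\le\delta_k,\ \ |\mu(\varphi-\hat F_u)|\le\sigma,\ \ |\langle\varphi-\hat F_u,\hat y_u\rangle|\le2\sigma\delta_k\Big\}.$$

4. *Row repair.* Find $P$ minimizing $\mathrm{SDP}_k(P-Q)$ under the following constraints. For $u\notin R$, $P_u=0$. For $u\in R$, $P_u\in\mathcal A_u$ if $\mathcal A_u\neq\emptyset$, and $P_u=\mathbf 1$ otherwise.

5. Perform a $P$-step and remove its cluster from $R$.

After the loop, make every vertex of $R$ a singleton. Both minimizations are solved to additive accuracy $1/d$.

### 4.3 Approximation Guarantees

*Proof sketch of Theorem 4.1.* By round $k$, a remaining vertex is unlikely to have $\mu(F_u)>\delta_k$. The two fits then give $\|P-F\|_k=O(\sigma\delta_k)$ in expectation.

This controls an average row, which is not enough, since one vertex may be incident to all the weight. The triangle inequality for $w$ shows that only two further linear functionals of each row matter, and the row tests control both. The random stop compensates for underestimated removal probabilities. Round $k$ loses $O(\sigma\delta_k)W$, and these losses sum to $O(W\log^3T/T)$. The full proof is in Appendix C. ∎

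At a larger constant ratio, a simpler algorithm has a nearly optimal additive term.

**Theorem 4.2 (Additive rate at a constant ratio).** There is a polynomial-time sampling algorithm that reads only marginals and, for pseudometric weights and every feasible $x$, achieves
$$\mathbb E[\mathrm{obj}(\mathcal C)]\le84\,\mathrm{LP}(x)+O\!\left(\frac{\log n}{pn}\right)W.$$

The proof is in Appendix C.5.

## 5 Lower Bounds

These bounds hold for all sampling algorithms, with no limit on running time. In each of them, the solution $x$ supplied with the instance is optimal.

**Theorem 5.1 (Ratio 3 is optimal).** Let $n\ge16$ be a multiple of $8$. For every sampling algorithm there is a pseudometric instance with $\mathrm{LP}(x)=\mathrm{LP}^*=\mathrm{OPT}=W/8>0$ on which
$$\mathbb E[\mathrm{obj}(\mathcal C)]\ge(3-64p)\,\mathrm{OPT}.$$

*Proof sketch.* All the weight is incident to eight hubs. Each other vertex is positive to three hubs from one of two groups of four. Joining that group costs the vertex $1$. An optimal LP solution reveals the group only on pairs containing a hub, and a vertex with no such sampled pair costs about $3$. ∎

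**Theorem 5.2 (Sample thresholds).** For every sampling algorithm there are instances with $\mathrm{LP}(x)=\mathrm{OPT}=0$ of both of the following kinds:

1. unit weights, with $\mathbb E[\mathrm{obj}(\mathcal C)]\ge(1-p)W/(32pn+40)$;
2. general positive weights, with $\mathbb E[\mathrm{obj}(\mathcal C)]\ge(1-p)W/32$.

Part 1 is the uniform-sampling form of the $\Omega(n^3/m)$ bound of [BCPV19, GKBT20]. We include a short proof because it also gives part 2. The full proofs are in Appendix D.

## 6 Conclusion

Rounding with additive error $o(W)$ becomes possible as soon as the number of uniform samples is superlinear, provided the weights form a pseudometric. For general weights it needs quadratically many samples. In the pseudometric case the optimal ratio is $3$ throughout the superlinear, subquadratic range.

We have not determined the dependence on $\varepsilon$ at ratio exactly $3$. For large $n$, the sample complexity lies between $\Omega(n/\varepsilon)$ and $O(n\varepsilon^{-2}\log^7(1/\varepsilon))$. It would also be useful to replace the semidefinite programs by a near-linear-time procedure.

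## Appendix A. Deferred Preliminaries

We use two classical inequalities.

*Bernstein's inequality.* Let $X_i$ be independent and centered, with $|X_i|\le b$ and total variance at most $\nu$. Then $\Pr\big[|\sum X_i|>\sqrt{2\nu\theta}+b\theta\big]\le2e^{-\theta}$ for all $\theta>0$.

*Grothendieck's inequality* (see [AN06]). For a real matrix $M$ and Euclidean vectors $\alpha_v,\beta_c$ of length at most $1$,
$$\sum M_{vc}\,\alpha_v\cdot\beta_c\le2\max_{s_v,s'_c\in\{\pm1\}}\sum M_{vc}s_vs'_c.$$

**Lemma A.1.** Let $\rho_u=\frac1n\sum_zw_{uz}$. Then $n\sum_u\rho_u=2W$, and $|w_{uv}-\rho_u|\le\rho_v$ for all $u,v$.

*Proof.* The identity is immediate. For the inequality, average $|w_{uv}-w_{uz}|\le w_{vz}$ over $z$. ∎

Define $\mathrm{SDP}_k(M)$ as the maximum of $\frac1{2n^2}\sum_{v,c}M_{vc}\,\alpha_v\cdot\beta_c$ over vectors satisfying $|\alpha_v|\le1$, $|\beta_c|\le1$ and $\frac1{2n}\sum_c|\beta_c|^2\le\delta_k$. This is a convex function of $M$, evaluated by a semidefinite program. The ellipsoid method [GLS88] therefore minimizes it over an explicit rational polytope, to additive accuracy $1/d$, in polynomial time.

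**Lemma A.2.** $\|M\|_k\le\mathrm{SDP}_k(M)\le2\|M\|_k$. Also, $\|M\|_k$ is at most the average absolute entry of $M$.

*Proof.* One-dimensional vectors give the first inequality. For the second, apply Grothendieck's inequality to the matrix $(M_{vc}|\beta_c|)$ and the normalized vectors $\beta_c$. The resulting vector $\varphi(c)=s'_c|\beta_c|$ lies in $\mathcal B_k$. The last claim follows from $|\varphi(c)|\le1$. ∎

**Lemma A.3 (Splitting the sample).** Suppose each unordered pair is to receive independent Bernoulli variables whose means sum to at most $p$. They can be generated from $S$, mutually independent, so that all variables of pairs outside $S$ are zero.

*Proof.* Let $p_0\le p$ be the probability that some variable of a given pair equals $1$. Keep each pair of $S$ with probability $p_0/p$. For a kept pair, draw its variables conditioned on not all being zero. Set all other variables to zero. ∎

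Variables indexed by $(u,u)$ are drawn directly, since $x_{uu}=0$ is known.

## Appendix B. Full Proofs for Shared-Coin-Pivot

### B.1 Proof of Lemma 3.3

Let $\Sigma=s(A;B,C)+s(B;A,C)$. Write $q_B=q(B)$, $q_C=q(C)$, $K=K(B,C)$ and $U=q_B+q_C-K$. Then $U\ge K\ge0$ and
$$s(A;B,C)=a(A)(U-K)+t(A)K.$$
By symmetry we may assume $s(A;B,C)<0$. Since $a,t\ge0$ on $[1,2]$, either $A>2$ or $A<1$.

Put $\beta=(2-B)_+$ and $\gamma=(2-C)_+$. A length $B>1$ is of one of three kinds, and likewise for $C>1$.

| Kind | Range | $(g_1(B),g_2(B))$ | $q_B$ |
|---|---|---|---|
| inner | $2/3<\beta<1$ | $(\beta,0)$ | $\beta/2$ |
| middle | $1/3<\beta\le2/3$ | $(1/3,1/3)$ | $1/3$ |
| outer | $0\le\beta\le1/3$ | $(0,2\beta)$ | $\beta$ |

In particular,
$$\gamma/2\le q_C\le\min\{\gamma,1/2\}\qquad\text{whenever }C>1.$$

**Case 1: $A>2$.** Here $s(A;B,C)=(3-A)U-K$. Its negativity forces $K>0$, so $B,C<2$. Since $q(A)=0$,
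$$\Sigma=(3-A)U-K+(B-1)q_C.$$

*(a) $B\le1$.* Then $C>1$, $U=1$, $K=q_C$ and $3-A\ge1-B+\gamma$. Hence $\Sigma\ge(1-B)(1-q_C)+\gamma-q_C\ge0$.

*(b) $C\le1$.* Then $U=q_C=1$ and $K=q_B$. Hence $\Sigma=2-(A-B)-q_B\ge2-C-q_B\ge0$.

*(c) $B,C\in(1,2)$.* From $A\le\min\{3,B+C\}$ we get
$$\Sigma\ge(\beta+\gamma-1)_+\,U-K+(1-\beta)q_C.$$
If $B$ is not inner, both $g_j(B)$ are at most $1-\beta$. Then $K\le(1-\beta)q_C$, so $\Sigma\ge0$. Now let $B$ be inner.

- If $C$ is outer, then $K=0$, so $\Sigma\ge0$.
- If $C$ is middle, then $K=\beta/6$ and $U=(1+\beta)/3\ge1/2$. So $\Sigma\ge\frac12(\beta-\frac23)-\frac\beta6+\frac{1-\beta}3=0$.
- If $C$ is inner, then $K=\beta\gamma/2$, and
$$2\Sigma\ge(\beta+\gamma-1)(\beta+\gamma-\beta\gamma)-\beta\gamma+(1-\beta)\gamma=(1-\beta)\big(1-(1-\gamma)(1+\beta+\gamma)\big).$$
This is nonnegative because $1-\gamma<1/3$ and $1+\beta+\gamma<3$.

**Case 2: $A<1$.** Now $g_1(A)=g_2(A)=1$, and
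$$\Sigma=(A-1)U+K+a(B)(1-q_C)+t(B)q_C.$$

*(a) $B\le1$.* Then $\Sigma=A+B-2+2q_C\ge C-2+2q_C\ge0$.

*(b) $B>1$ and $C\le1$.* Then $\Sigma=A-1+q_B+2-B\ge1-C+q_B\ge0$.

*(c) $B\ge2$ and $C>1$.* Then $U=q_C$ and $K=0$, and the negativity of $s(A;B,C)$ forces $C<2$. Using $3-B\ge1-A+\gamma$,
$$\Sigma=(A-1)q_C+3-B-q_C\ge(1-A)(1-q_C)+\gamma-q_C\ge0.$$

*(d) $1<B<2$ and $C>1$.* Here $a(B)=1-\beta$ and $t(B)=\beta$, so
$$\Sigma=AU+2K-q_B+(1-\beta)(1-2q_C),\qquad A\ge|B-C|\ge|\beta-\gamma|.$$

- Suppose $B$ is middle, or $B$ is outer and $C$ is not inner. Then $K\ge q_Bq_C$, so $\Sigma\ge(1-\beta-q_B)(1-2q_C)\ge0$.
- Suppose $B$ is outer and $C$ is inner. Then $K=0$, $U=\beta+\gamma/2\ge2\beta$ and $1-\beta\ge2\beta$. So $\Sigma\ge2\beta(\gamma-\frac13)-\beta+2\beta(1-\gamma)=\beta/3\ge0$.
- Suppose both are inner. Then $2K=\beta\gamma\ge q_B$, so $\Sigma\ge0$.
- Suppose $B$ is inner and $C$ is middle. Then $K=\beta/6$ and $U\ge1/2$. So $\Sigma\ge\frac12(\beta-\frac23)+\frac\beta3-\frac\beta2+\frac{1-\beta}3=0$.
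- Suppose $B$ is inner and $C$ is outer. Then
$$\Sigma\ge(\beta-\gamma)(\beta/2+\gamma)-\beta/2+(1-\beta)(1-2\gamma).$$
The right side is concave in $\gamma\in[0,\frac13]$. Its values at the two endpoints are $(1-\beta)(1-\beta/2)$ and $\frac12(\beta-\frac23)^2$, both nonnegative. ∎

### B.2 Summing over Triples

**Lemma B.1.** For every $R\subseteq V$,
$$2n\,\Phi_R(F^R)=\sum_{u,v,z\in R}w_{uv}\,s(3x_{uv};3x_{uz},3x_{vz})\ge0.$$

*Proof.* The equality follows from (2). Denote the $s$-term by $s(uv;z)$, which is symmetric in $u,v$. Put $w_{u|vz}=\frac12(w_{uv}+w_{uz}-w_{vz})$. This is nonnegative and symmetric in $v,z$, and $w_{uv}=w_{u|vz}+w_{v|uz}$. So the sum equals
$$2\sum_{u,v,z}w_{u|vz}\,s(uv;z)=\sum_{u,v,z}w_{u|vz}\big(s(uv;z)+s(uz;v)\big).$$
Each term is nonnegative by Lemma 3.3, which also covers triples with repeated vertices. ∎

*Proof of Theorem 3.4.* Given the remaining set $R$, a step collects expected weighted margin $\frac n{|R|}\Phi_R(F^R)\ge0$. Every step removes its pivot, and the margin of every pair is collected exactly once. Now (1) gives the upper bound.

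Unit-weight CC on complete bipartite graphs has integrality gap $3$ [CMSY15]. As noted in [FLL25], it is the pseudometric instance with weight $1$ across the bipartition and $0$ within each side. ∎

*Proof of Corollary 3.5.* Let $\tilde x$ be the shortest-path distance in the graph $S$ with lengths $x$, truncated at $1$. It is feasible and agrees with $x$ on $S$. Thus $x_{uv}$ and $\tilde x_{uv}$ both lie in every witness interval of $uv$, so $|\tilde x_{uv}-x_{uv}|\le\Gamma(u,v)$. It follows that $\mathrm{LP}(\tilde x)\le\mathrm{LP}(x)+\overline\Gamma_wW$. Apply Theorem 3.4 to $\tilde x$. ∎

## Appendix C. Full Proofs for Sparse Rounding

In Sections C.1–C.3 we run Algorithm 1 without the random stop. This defines sets $V=R_1\supseteq\dots\supseteq R_T$. The stop is independent of this process and is restored in Section C.4. For $k\le T$, the parameters satisfy
$$1/d\le\sigma\le\min\{1,\delta_k/4\},\qquad1/d\le\sigma\delta_k.$$

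In round $k$, the *degree* of $u$ is $\deg_u=\mu(F_u)$. It is zero outside $R_k$ and does not increase with $k$. Call $u$ *heavy* if $\deg_u>\delta_k$. Call $u\in R_k$ *good* if $F_u\in\mathcal A_u$, and *bad* otherwise. Heavy vertices are bad.

Two observations will be used repeatedly. If $u$ is good, then $F_u,P_u\in\mathcal A_u\subseteq\mathcal B_k$. Also, since $x$ is symmetric, column $(z,j)$ of $F$ has average at most $2\deg_z$.

### C.1 Row Estimates and Degree Decay

**Lemma C.1.** Let $f\in[-1,1]^V$ satisfy $\frac1n\sum|f_z|\le2\delta_k$. Let $\zeta_z$ be independent Bernoulli variables of mean $d/(kn)$. With probability at least $1-1/d$,
$$\Big|\frac kd\sum_z\zeta_zf_z-\frac1n\sum_zf_z\Big|\le\sigma.$$

*Proof.* The variance is at most $2\delta_kk/d=2\lambda/d$. Each centered term has absolute value at most $k/d\le1/\sqrt d$. Bernstein's inequality with $\theta=\lambda$ gives deviation at most $3\lambda/\sqrt d=\sigma$, except with probability $2e^{-\lambda}\le1/d$. ∎

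**Lemma C.2.** Fix $u$. For $k\le T$, it is heavy in round $k$ with probability at most $1/d$. For $k<T$, it is bad in round $k$ with probability at most $3/d$.

*Proof.* For the first claim we may assume $\delta_k<1$, so $k\ge2$. For $i\le k$, let $E_i$ be the event that the degree of $u$ in round $i$ exceeds $\delta_k$. Then $E_{i+1}\subseteq E_i$.

Condition on $\xi$ and on a history before round $i<k$ for which $E_i$ holds. Let $f_z=\frac12\sum_jF_{u,(z,j)}$. The vector $(\delta_k/\deg_u)f$ is dominated by $f$ and has average $\delta_k\le\delta_i$. Apply Lemma C.1 to it with the fresh variables $\zeta^i_{uz}$. With probability at least $1-1/d$ we get $\mu(\hat F_u)\ge\delta_k-\sigma$.

In that case $\mu(P_u)\ge\delta_k-2\sigma\ge\delta_k/2$, whether or not $\mathcal A_u$ is empty. The vertex is removed with probability $\mu(P_u)$, so $\Pr[E_{i+1}]\le(1-\delta_k/3)\Pr[E_i]$. Hence
$$\Pr[E_k]\le e^{-(k-1)\delta_k/3}\le e^{-\lambda/6}\le1/d.$$

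For the second claim, condition on $\xi$, the history before round $k$, and $\eta^k$. This fixes $F$ and $\hat y_u$. Suppose $u\in R_k$ is not heavy, so that $F_u$ meets the first constraint of $\mathcal A_u$. Apply Lemma C.1 to $f$ and to the vector
$$f'_z=\frac1{4\delta_k}\sum_jF_{u,(z,j)}\,\hat y_u(z,j),$$
which satisfies $|f'_z|\le f_z$. Each of the other two constraints fails with probability at most $1/d$. ∎

Let $Y_k$ be the sum of $w_{uv}$ over ordered pairs $u,v\in R_k$ with $x_{uv}<1/3$. Each $u\in R_k$ has at most $n\deg_u$ such partners $v$. Lemma A.1 gives $Y_k\le2n\sum_u\rho_u\deg_u$, and Lemma C.2 then gives
$$\mathbb E[Y_k]\le4W(\delta_k+1/d)=O(\delta_k)W.\tag{3}$$

### C.2 Accuracy of the Two Fits

The variables $\xi$ are reused in every round, so we need a bound that holds for all sets $R$ at once.

**Lemma C.3.** With probability at least $1-1/d$ over $\xi$, the following holds for all $R\subseteq V$ and $k<T$. If $b_0n$ vertices have $\mu(F^R_u)>\delta_k$, then
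$$\|\tilde F^R-F^R\|_k=O(\sigma\delta_k+b_0).$$

*Proof.* Fix $R$, $k$, $\varphi\in\mathcal B_k$ and $s\in\{\pm1\}^V$. Then
$$\frac1n\sum_vs_v\langle\tilde F_v-F_v,\varphi\rangle=\sum_{v,z}\Big(\frac nd\xi_{vz}-1\Big)c_{vz},\qquad c_{vz}=\frac{s_v}{2n^2}\sum_jF_{v,(z,j)}\varphi(z,j).$$
The terms are independent, centered, and bounded by $1/(dn)$. Also $c_{vz}^2\le\frac1{2n^4}\sum_jF_{v,(z,j)}\varphi(z,j)^2$. By the bound on column averages, the total variance is at most
$$\frac1{dn^2}\sum_{z,j}\deg_z\varphi(z,j)^2\le\frac{2(\delta_k^2+b_0)}{dn}.$$
Apply Bernstein's inequality with $\theta=8n$. Except with probability $2e^{-8n}$, the sum is at most
$$\sqrt{32(\delta_k^2+b_0)/d}+8/d=O\big(\delta_k/\sqrt d+b_0+1/d\big)=O(\sigma\delta_k+b_0).$$

The set $\mathcal B_k$ is the unit ball of a norm on $\mathbb R^{2n}$. By the volume bound, it contains a $\frac12$-net in that norm of size at most $5^{2n}$. The maximum of a seminorm over $\mathcal B_k$ is at most twice its maximum over the net. A union bound over $R$, $k$, $s$ and the net gives failure probability at most $2n\cdot100^ne^{-8n}\le1/n\le1/d$. ∎

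**Lemma C.4.** In round $k<T$, the quantity $e_k=\|Q-F\|_k+\|P-F\|_k$ satisfies $\mathbb E[e_k]=O(\sigma\delta_k)$.

*Proof.* Let $bn$ be the number of bad vertices, so $b_0\le b$. Assume the event of Lemma C.3.

Obtain $F'$ from $F$ by zeroing the columns $(z,j)$ with $z$ heavy. Then $F'$ is feasible for the global fit, and $\|F'-F\|_k\le b$. By Lemma A.2,
$$\|Q-\tilde F\|_k\le2\|F'-\tilde F\|_k+1/d.$$
The triangle inequality gives $\|Q-F\|_k=O(\sigma\delta_k+b)$.

Obtain $F''$ from $F$ by replacing each bad row with any row allowed in the row repair. Then $F''$ is feasible for that program, and $\|F''-F\|_k\le b$. Hence
$$\|P-Q\|_k\le2\|F''-Q\|_k+1/d=O(\sigma\delta_k+b).$$

So $e_k=O(\sigma\delta_k+b)$ on the event, and $e_k\le2$ always. Lemma C.2 gives $\mathbb E[b]\le3/d$, and the claim follows. ∎

### C.3 The Loss in One Round

**Lemma C.5.** For $k<T$, let
$$\Psi_k=4\sigma\sum_{\{u,v\}\subseteq R_k}w_{uv}a_{uv}+\Phi_{R_k}(P).$$
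Then $\mathbb E[\Psi_k]\ge-O(\sigma\delta_k)W$.

*Proof.* Write $R=R_k$ and $\Delta=P-F$. Since $w_{uv}a_{uv}$ and $w_{uv}h_{uv}$ are symmetric, (2) gives $\Psi_k=\Phi_R(F)+I_1+I_2$, where
$$I_1=\sum_{u\in R}\big(\mu(\Delta_u)+2\sigma\big)\sum_{v\in R}w_{uv}a_{uv},\qquad I_2=\sum_{u,v\in V}w_{uv}\frac{h_{uv}}2\langle\Delta_u,P_v+F_v\rangle.$$
Lemma B.1 gives $\Phi_R(F)\ge0$. Put $W_{\rm bad}=n\sum_{u\text{ bad}}\rho_u$. Lemma C.2 applies to each vertex separately, so $\mathbb E[W_{\rm bad}]\le6W/d$.

*Step 1: Removal probabilities.* For good $u$, we have $\mu(\Delta_u)+2\sigma\in[0,4\sigma]$. For bad $u$, its absolute value is at most $3$. Since $|a_{uv}|\le1$, and $a_{uv}<0$ only when $x_{uv}<1/3$,
$$I_1\ge-4\sigma Y_k-3W_{\rm bad}.$$
By (3), $\mathbb E[I_1]\ge-O(\sigma\delta_k)W$.

*Step 2: Splitting the weights.* Write $w_{uv}=\rho_u+(w_{uv}-\rho_u)$. Lemma A.1 and $|h_{uv}|\le2$ give
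$$|I_2|\le\sum_v\rho_v\sum_u|\langle\Delta_u,P_v+F_v\rangle|+\sum_u\rho_u|J_u|,\qquad J_u=\sum_v\frac{h_{uv}}2\langle\Delta_u,P_v+F_v\rangle.$$
In the first sum, a good $v$ contributes at most $2n\rho_v\|\Delta\|_k$, because $P_v,F_v\in\mathcal B_k$. A bad $v$ contributes at most $2n\rho_v$, and a vertex outside $R$ contributes nothing. So the first sum is at most $4We_k+2W_{\rm bad}$.

*Step 3: The remaining functional of each row.* We have $J_u=0$ for $u\notin R$, and $|J_u|\le2n$ for bad $u$. For $u\in R$, put $y_u=\frac1n\sum_v\frac{h_{uv}}2Q_v$. If $u$ is good, then $\Delta_u$ is a difference of two members of $\mathcal B_k$. Replacing $P_v+F_v$ by $2Q_v$ therefore gives
$$\big|J_u-2n\langle\Delta_u,y_u\rangle\big|\le2n\|P+F-2Q\|_k\le4ne_k.$$

The column constraint on $Q$ places every entry of $y_u$ in $[-2\delta_k,2\delta_k]$, so clipping only improves its estimate. Let $\omega_u$ be the fraction of columns in which $|y_u-\hat y_u|>\sigma$, with $\omega_u=0$ for $u\notin R$. The variables $\eta^k$ are independent of $R$ and $Q$. Applying Lemma C.1 to each column gives $\mathbb E[\omega_u]\le1/d\le\sigma$.

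For good $u$, both $P_u$ and $F_u$ lie in $\mathcal A_u$. Thus $|\langle\Delta_u,\hat y_u\rangle|\le4\sigma\delta_k$ and $\mu(|\Delta_u|)\le2\delta_k$. It follows that
$$|\langle\Delta_u,y_u\rangle|\le6\sigma\delta_k+4\delta_k\omega_u.$$

*Step 4: Summation.* Steps 2 and 3 give
$$|I_2|\le12We_k+4W_{\rm bad}+24\sigma\delta_kW+8n\delta_k\sum_u\rho_u\omega_u.$$
By Lemma C.4, the expectation is $O(\sigma\delta_k)W$. ∎

### C.4 Proof of Theorem 4.1

Restore the random stop. Round $k<T$ is reached with probability $(1-\pi)^{k-1}$, independently of the process analyzed above. Stopping there separates every pair in $R_k$. Since $\pi=4\sigma(1-\pi)$, the expected weighted margin collected in this round is $(1-\pi)^k\,\mathbb E[\Psi_k]$.

If the algorithm never stops early, the final singletons collect at least $-Y_T$. By (1), (3) and Lemma C.5,
$$\mathbb E[\mathrm{obj}(\mathcal C)]-3\,\mathrm{LP}(x)\le O(W)\Big(\delta_T+\sum_{k<T}\sigma\delta_k\Big)=O\!\left(\frac{\log^3T}T\right)W.$$
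Substituting $T=\Theta(\sqrt{D/\log D})$ gives the stated bound. There are fewer than $n$ rounds, and each takes polynomial time. ∎

### C.5 Proof of Theorem 4.2

By Lemma A.3, split $S$ into independent samples $S_1,S_2$ of rate $p/2$. Let $r=c\ln n/p$ for a large constant $c$, and set
$$N(u)=\{z:x_{uz}\le1/6\},\qquad N'(u)=\{z:x_{uz}\le5/6\}.$$
Let $X_u$ and $X'_u$ be the estimates of $|N(u)|$ and $|N'(u)|$ obtained by counting $u$ once and each of its $S_1$-neighbors in the set $2/p$ times. Call $u$ a *core* if $X_u\ge2r$ and $X'_u\le\frac32X_u$. Join two cores if their pair lies in $S_2$ and has $x_{uv}\le1/3$. Output the connected components, with non-cores as singletons.

*Step 1: Structure.* By Chernoff bounds, with probability $1-O(1/n)$ every estimate has error at most $\frac1{50}\max\{r,\text{true size}\}$. On this event:

- every core $u$ has $|N'(u)|<2|N(u)|$;
- every non-core $v$ has $|N(v)|<3r$ or $|N'(v)|\ge\frac43|N(v)|$.

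Suppose cores $u,z$ have $x_{uz}\le2/3$ and $|N(u)|\le|N(z)|$. Both $N(u)$ and $N(z)$ lie in $N'(u)$, so they intersect, and hence $x_{uz}\le1/3$. The relation $x_{uz}\le1/3$ is therefore an equivalence relation on cores.

Inside a class of size at least $r$, the sample $S_2$ is a random graph of expected degree $\Omega(c\ln n)$. So with probability $1-O(1/n)$, all such classes are connected. The two failure events together cost $O(W/n)$, and we now exclude them.

*Step 2: Charging.* Call a pair *tiny* if $x_{uv}\le1/12$. Clusters have diameter at most $1/3$. Hence all disagreements other than separated tiny pairs cost at most $12\,\mathrm{LP}(x)$ in total.

Let $\tau(u)$ be the number of tiny pairs at $u$. For a tiny pair $uv$, we have $\tau(u),\tau(v)\le|N(v)|$. A separated tiny pair $uv$ is of one of three kinds.

1. Both endpoints are cores, in a class of size less than $r$.
2. An endpoint $v$ has $|N(v)|<3r$, so that $\tau(u),\tau(v)<3r$.
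3. An endpoint $v$ has $|N'(v)\setminus N(v)|\ge|N(v)|/3$.

The first two kinds form a graph of maximum degree at most $4r$. By Lemma A.1, its weight is at most $8rW/n$.

For the third kind, every $z\in N'(v)\setminus N(v)$ has $x_{uz},x_{vz}\in[\frac1{12},\frac{11}{12}]$. Let $f(u)$ be the weight of the pairs at $u$ whose marginal lies in this interval. Averaging $w_{uv}\le w_{uz}+w_{vz}$ over these $z$ gives
$$w_{uv}\le\frac{3f(u)}{\tau(u)}+\frac{3f(v)}{\tau(v)}.$$
So the third kind has total weight at most $3\sum_uf(u)\le72\,\mathrm{LP}(x)$. Adding the bounds proves the theorem. ∎

## Appendix D. Full Proofs of the Lower Bounds

In both proofs we bound the average cost over a distribution of instances. Some instance in the support then attains the bound.

### D.1 Proof of Theorem 5.1

**Construction.** There are eight *hubs*, in two groups of four, and $N=n-8$ *leaves*. Hub–leaf pairs have weight $1$. All other pairs have weight $0$ and negative sign. These weights form a pseudometric with $W=8N$.

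Assign each leaf a *type*, which is one of the hubs. The assignment is uniform among those with $N/8$ leaves of each type. A leaf of type $i$ is positive to the three other hubs in the group of $i$. It is negative to the remaining five hubs, including $i$.

Set $x=1/3$ on positive pairs, $x=1$ on negative hub–leaf pairs, and $x=2/3$ on all other pairs. Every triangle has side lengths $(\frac23,\frac23,\frac23)$ or $(\frac23,y,y')$ with $y,y'\in\{\frac13,1\}$. So $x$ is feasible, and $\mathrm{LP}(x)=N$.

**The optimum.** Cluster each group of hubs with the leaves whose type lies in it. Only the pairs between a leaf and its own type disagree, so $\mathrm{OPT}\le N$.

Conversely, let $x'$ be feasible. Choose uniformly a group, distinct hubs $i,j,l$ in it, a leaf $v$ of type $i$, and a leaf $v'$ of type $l$. The triangle inequality gives
$$(1-x'_{vi})+x'_{vj}+x'_{v'j}+x'_{v'i}\ge1.$$
The first pair is uniform among the $N$ pairs between a leaf and its own type. Each of the other three is uniform among the $3N$ positive pairs. Taking expectations gives $\mathrm{LP}(x')\ge N$. Hence $\mathrm{LP}(x)=\mathrm{LP}^*=\mathrm{OPT}=N$.

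**The algorithm's cost.** Call a leaf *seen* if one of its eight hub pairs is sampled. The number $N_0$ of seen leaves satisfies $\mathbb E[N_0]\le8pN$. Condition on $S$, the types of the seen leaves, and the algorithm's randomness. This fixes the output, while the remaining types are arranged uniformly among the unseen leaves.

Every hub has at least $3N/8-N_0$ unseen leaves of each sign. So every pair of a hub and an unseen leaf disagrees with probability at least $(3N/8-N_0)/(N-N_0)$, whatever the output. There are $8(N-N_0)$ such pairs. The conditional expected cost is therefore at least $3N-8N_0$, and this bound is trivial when $N_0=N$. Taking expectations gives $(3-64p)N$. ∎

### D.2 Proof of Theorem 5.2

Let $\ell=\lceil4pn\rceil+4$. Give the vertices independent uniform labels in $\{1,\dots,\ell\}$. Pairs with equal labels are positive and have $x=0$. All other pairs are negative and have $x=1$. Thus $\mathrm{LP}(x)=\mathrm{OPT}=0$. In part 1 all weights are $1$. In part 2 positive pairs have weight $\ell$ and negative pairs have weight $1$.

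Fix a pair $uv$. Call a label *free* if no $S$-neighbor of $u$ carries it. Let $E$ be the event that $uv\notin S$, that $u$ has at most $\ell/2$ neighbors in $S$, and that the labels of $u$ and $v$ are both free. By Markov's inequality, the first two conditions hold with probability at least $(1-p)/2$. Given them, the third holds with probability at least $1/4$. So $\Pr[E]\ge(1-p)/8$.

Condition on $E$, on $S$, on all labels except that of $u$, and on the algorithm's randomness. All sampled pairs at $u$ are negative, so the output is fixed. The label of $u$ is uniform among the free labels, whose number lies between $2$ and $\ell$. Thus $uv$ is positive with probability in $[1/\ell,1/2]$.

In part 1, the pair has conditional expected cost at least $1/\ell$. Summing over pairs gives $(1-p)W/(8\ell)$, which is at least $(1-p)W/(32pn+40)$.

In part 2, the pair has conditional expected cost at least $1/2$. Hence
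$$\mathbb E[\mathrm{obj}(\mathcal C)]\ge\frac{1-p}{16}\binom n2\ge\frac{1-p}{32}\,\mathbb E[W],$$
because each pair has expected weight less than $2$. ∎
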